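\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\Pol}{\mathscr P}
\newcommand{\Hn}{\mathcal H^{n-1}}
\newcommand{\ff}{\mathbf f}
\newcommand{\ez}{\epsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title[Linear stability for every Wulff shape]{Linear stability for the Wulff inequality,\\ uniformly in the Wulff shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K\subset\R^n$ be a convex body with Wulff energy $\F$, and let $d_K(E)$ be the $L^1$-distance of $E$ from the convex polytopes whose facet normals are normals of $K$ at regular boundary points. When $K$ is a polytope, Figalli and Zhang proved that near $K$ the energy grows linearly in $d_K$, with constants depending on $K$. We prove that
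$$
\F(E)-\F(K)\ge c\,n^{-3}\,d_K(E)\qquad\text{whenever }|E|=|K|,
$$
for every convex body $K$ and a universal $c>0$. As the relative deficit tends to zero, the constant improves, uniformly in $K$, to $(n-1)(2^{1/(n-1)}-1)$. This value is optimal for every polytope. For the Euclidean perimeter in dimension $n\ge3$, our inequality removes the logarithm from the known bound on the distance to convex sets in terms of the isoperimetric deficit.

In contrast, the rigidity theorem of Figalli and Zhang has no uniform version for $n\ge3$. For every $\ez>0$ we construct a truncated pyramid with $2n$ facets that admits a non-convex $\ez$-minimizer.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
The equilibrium shape of a crystal of given volume is found by minimizing a surface energy that depends on the orientation of the boundary. Let $n\ge2$, let $K\subset\R^n$ be a convex body (compact, with non-empty interior), and let $f(\nu)=\max_{y\in K}y\cdot\nu$ be its support function. The energy with Wulff shape $K$ is
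$$\F(E)=\int_{\partial^*E}f(\nu_E)\,d\Hn,$$
where $E$ has finite perimeter and finite volume, $\partial^*E$ is its reduced boundary, and $\nu_E$ is its outer normal. Translating $K$ does not change $\F$. The Wulff inequality (see \cite{T,M}) reads
\begin{equation}\label{wulff}
\F(E)\ge n|K|^{\frac1n}|E|^{\frac{n-1}n},
\end{equation}
with equality for $E=K$.

The sharp stability of \eqref{wulff} was obtained by Fusco, Maggi and Pratelli \cite{FuMP} for the ball, and by Figalli, Maggi and Pratelli \cite{FMP} in general: if $|E|=|K|$, then
\begin{equation}\label{fmp}
\min_{x\in\R^n}|E\Delta(x+K)|^2\le C(n)\,|K|\,\bigl(\F(E)-\F(K)\bigr).
\end{equation}
The constant does not depend on $K$. Versions that also control the oscillation of the normal can be found in \cite{N,D}.

Figalli and Zhang \cite{FZ} discovered that, for a polytope $K$, the energy grows much faster in all directions except those that move the facets parallel to themselves. Following \cite{FM}, call $E$ an \emph{$\ez$-minimizer} if
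$$\F(E)\le\F(G)+\ez\,(|K|/|E|)^{1/n}\,|E\Delta G|\qquad\text{whenever }|G|=|E|.$$
They proved that, for $\ez\le\ez_0(n,K)$, every $\ez$-minimizer is a convex polytope with facets parallel to those of $K$. They deduced that, if $|E|=|K|$ and $|E\Delta K|\le\sigma(n,K)$, then
\begin{equation}\label{fz}
\F(E)-\F(L)\ge\gamma(n,K)\,|E\Delta L|
\end{equation}
for one such polytope $L$ with $|L|=|K|$. Since $\F(L)\ge\F(K)$, the deficit $\F(E)-\F(K)$ then controls the distance to these polytopes linearly.

In \cite{FZ2} the same authors considered the Euclidean ball in dimension $n\ge3$. They proved \eqref{fz} for a convex set $L$, with $t=|E\Delta L|$ replaced by $t/|\log t|$ for small $t$, and showed that \eqref{fz} itself fails. A linear bound on the distance to convex sets is also known for the Brunn--Minkowski inequality, by Figalli, van Hintum and Tiba \cite{FvHT}. Its constant degenerates too quickly with the weight to give information on perimeters.

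In this paper we ask which of the conclusions of \cite{FZ} hold with constants independent of $K$, as \eqref{fmp} does. Let $\mathcal N(K)$ be the set of outer unit normals at the points where $K$ has a unique supporting hyperplane. For a polytope, these are the facet normals. Let $\Pol(K)$ be the family of $n$-dimensional convex polytopes whose facet normals lie in $\mathcal N(K)$, and set
$$d_K(E)=\inf_{L\in\Pol(K)}|E\Delta L|.$$
Our main result is that the linear control by the deficit holds for every Wulff shape, with no closeness assumption.

\begin{thm}\label{main}
Let $K\subset\R^n$ be a convex body and $E$ a set of finite perimeter with $|E|=|K|$. Then
$$\F(E)-\F(K)\ge 2^{-16}n^{-3}\,d_K(E).$$
\end{thm}

If we dilate $L\in\Pol(K)$ about one of its points until it has volume $|E|$, then $|E\Delta L|$ at most doubles. Applying this to an almost optimal $L$ (or taking a translate of $K$ when the deficit is zero), we obtain the following.

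\begin{cor}\label{cor}
Under the same assumptions there is a convex body $L$ with $|L|=|K|$ such that
$$\F(E)-\F(K)\ge 2^{-18}n^{-3}\,|E\Delta L|.$$
\end{cor}

In particular, for the Euclidean perimeter the logarithm of \cite{FZ2} disappears once $\F(L)$ is replaced by $\F(K)$.

We do not claim that the factor $n^{-3}$ is optimal. For small deficits, however, we can identify the best constant. Set
$$\gamma_n=(n-1)\bigl(2^{\frac1{n-1}}-1\bigr),$$
so that $\gamma_2=1$ and $\gamma_n\downarrow\log2$ as $n\to\infty$.

\begin{thm}\label{sharp}
Let $K\subset\R^n$ be a convex body, let $E$ be a set of finite perimeter with $|E|=|K|$, and let $\delta=(\F(E)-\F(K))/|K|$. Then
\begin{equation}\label{eq:sharp}
\F(E)-\F(K)\ge\bigl(\gamma_n-C(n)\,\delta^{\frac1{4n}}\bigr)\,d_K(E).
\end{equation}
Moreover, for every polytope $K$ there are sets $E_k$ with $|E_k|=|K|$ and $d_K(E_k)>0$ such that
$$|E_k\Delta K|\to0,\qquad \frac{\F(E_k)-\F(K)}{d_K(E_k)}\to\gamma_n.$$
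\end{thm}

Finally, we show that neither the rigidity of $\ez$-minimizers nor \eqref{fz} can be made uniform, even among very simple polytopes. Write the points of $\R^n$ as $(x,y,z)\in\R\times\R^{n-2}\times\R$, and consider the truncated pyramids
$$K_\lambda=\{\lambda^3\le z\le1,\ |x|\le z,\ \|y\|_\infty\le z\}.$$

\begin{thm}\label{example}
Let $n\ge3$ and $0<\lambda\le\lambda_0(n)$. The energy with Wulff shape $K_\lambda$ has an $\ez$-minimizer $E$, with $\ez=C(n)\lambda^{1/(2n)}$, which does not coincide almost everywhere with any convex set. Moreover $|E|=|K_\lambda|$ and $|E\Delta K_\lambda|\le C(n)\lambda$.
\end{thm}

This set violates \eqref{fz} for every $\gamma>\ez$ and every convex $L$ of the same volume. The polytopes $K_\lambda$ share the same $2n$ normals and converge to a pyramid. Hence, for $n\ge 3$, neither $\ez_0$ nor the pair $(\gamma,\sigma)$ can be chosen in terms of $n$, the facet normals, the inradius and the diameter of $K$ alone.

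The proof of Theorems \ref{main} and \ref{sharp} therefore cannot pass through $\ez$-minimizers. Instead we trim $E$ by a sequence of polytopes $L$. Each is chosen so that $E$ crosses every facet of $L$ in at most a fraction $1/(1+\kappa)$ of the area of the parallel facet of $K$. A sharp isoperimetric inequality outside $L$ shows that such a cut lowers the deficit by about $\gamma_n\kappa$ per unit of removed volume, or more. The same cut lowers a mixed-volume bound for $|L\setminus E|$ by at most about $\kappa$ per unit of volume. We let $\kappa$ decrease from $1$ to almost $0$ and compare the two telescoping sums.

Section 2 contains the isoperimetric inequality outside a polytope. Theorem \ref{main} is proved in Section 3, and Theorems \ref{sharp} and \ref{example} in Section 4. Two standard lemmas are proved in the appendix.

\section{Cutting a set of finite perimeter with a polytope}
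We first fix some notation. Unless otherwise stated, $C$ and the constants implicit in $O(\cdot)$ depend only on $n$. We write $E^{(1)}$ for the set of points of density one of $E$. For a convex body $M$, we denote by $f_M$ its support function and by $\F_M$ the corresponding energy. We refer to \cite{AFP,M} for sets of finite perimeter and to \cite{S} for convex bodies.

It suffices to prove Theorem \ref{main} and \eqref{eq:sharp} for polytopes. Indeed, $K$ is the intersection of its supporting half-spaces with normals in $\mathcal N(K)$. Using a countable dense subset of $\mathcal N(K)$ and rescaling, we find $K_j\in\Pol(K)$ with $|K_j|=|K|$ converging to $K$ in the Hausdorff distance. Then $d_K(E)\le d_{K_j}(E)$ and $\F_{K_j}(E)\to\F(E)$, so both inequalities pass to the limit. They are also invariant under a simultaneous dilation of $K$ and $E$.

Thus, until the proof of Theorem \ref{example}, \emph{$K$ is a polytope with $|K|=1$ and barycenter at the origin}. In particular $-K\subset nK$. We denote its facets by $F_1,\dots,F_N$ and their outer unit normals by $\nu_i$, and we set $s_i=\Hn(F_i)$, $f_i=f(\nu_i)$ and $\ff=(f_1,\dots,f_N)$. For $h\in\R^N$ let
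$$L_h=\{x:\ x\cdot\nu_i\le h_i\ \text{ for all }i\},\qquad W(h)=\frac1n\sum_i s_ih_i.$$
Then $L_\ff=K$ and $W(\ff)=1$. Since $\sum_is_i\nu_i=0$, translating $L_h$ does not change $W(h)$. The Wulff inequality for the set $K$ and the energy $\F_{L_h}$ gives Minkowski's inequality
\begin{equation}\label{mink}
|L_h|^{1/n}\le W(h)\qquad\text{whenever }L_h\ne\emptyset.
\end{equation}
Finally, the deficit of a set of arbitrary finite volume is
$$D(E)=\F(E)-n|E|^{\frac{n-1}n}\ge0.$$

The next lemma is the key estimate. Equality holds in it for $L_h=rK$ and $E=RK$ with $R>r$.

\begin{lem}\label{shell}
Let $E$ have finite perimeter and finite volume, let $L_h$ have non-empty interior, and let $r>0$. Assume that
\begin{equation}\label{contact}
\Hn\bigl(E^{(1)}\cap L_h\cap\{x\cdot\nu_i=h_i\}\bigr)\le r^{n-1}s_i\qquad\text{for all }i.
\end{equation}
Then
$$\F(E)-\F(E\cap L_h)\ge n\bigl(r^n+|E\setminus L_h|\bigr)^{\frac{n-1}n}-nr^{n-1}.$$
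\end{lem}

The isoperimetric inequalities outside convex sets of \cite{CGR,AJM} place no restriction on the contact area, and caps on a half-space are extremal for them. Under \eqref{contact} the model is a full shell. The proof, which splits two sets into pieces of proportional volume, is in the spirit of Hadwiger and Ohmann \cite{HO}.

\begin{proof}
We may assume that $m=|E\setminus L_h|>0$. Set $R=(r^n+m)^{1/n}$ and $t=r/R\in(0,1)$.

\emph{Step 1: two matching partitions.} Let $w\in(0,\infty)^N$ satisfy $W(w)=1-t$, and define
$$a_i(x)=\frac{x\cdot\nu_i-h_i}{w_i},\qquad b_i(y)=\frac{y\cdot\nu_i-f_i}{w_i},$$
$$E_i=\{x\in E:\ a_i(x)=\max_ja_j(x)>0\},\qquad M_i=\{y\in K:\ b_i(y)=\max_jb_j(y)\ge-1\}.$$
The vectors $\nu_i/w_i$ are distinct. Hence, up to null sets, the $E_i$ partition $E\setminus L_h$ and the convex bodies $M_i$ partition $K\setminus L_{\ff-w}$. Since $W(\ff-w)=t$, \eqref{mink} gives
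\begin{equation}\label{volM}
\sum_{i=1}^N|M_i|\ge1-t^n.
\end{equation}
Set also $E_0=E\cap L_h$ and $M_0=K$. We claim that
\begin{equation}\label{split}
\sum_{i=0}^N\F_{M_i}(E_i)\le\F(E)+nr^{n-1}(1-t).
\end{equation}
The sets $E_0,\dots,E_N,\R^n\setminus E$ form a finite Caccioppoli partition. So $\Hn$-a.e.\ point of the union of their reduced boundaries lies on exactly two of them, with opposite normals \cite[Theorem 4.17]{AFP}. There are three kinds of interfaces.

(a) Between $E_i$ and $\R^n\setminus E$, the integrand on the left of \eqref{split} is $f_{M_i}(\nu_E)\le f(\nu_E)$. These interfaces contribute at most $\F(E)$.

(b) Let $i,j\ge1$ be distinct. The interface between $E_i$ and $E_j$ lies in $\{a_i=a_j\}$, and there the outer normal $e$ of $E_i$ is a positive multiple of $\nu_j/w_j-\nu_i/w_i$. If $y\in M_i$ and $y'\in M_j$, then $(b_j-b_i)(y)\le0\le(b_j-b_i)(y')$, so $(y-y')\cdot e\le0$. Hence $f_{M_i}(e)+f_{M_j}(-e)\le0$, and the contribution is non-positive.

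(c) The interface between $E_0$ and $E_i$ lies in the set appearing in \eqref{contact}, and there the outer normal of $E_0$ is $\nu_i$. Since $y\cdot\nu_i\ge f_i-w_i$ on $M_i$, we have $f(\nu_i)+f_{M_i}(-\nu_i)\le w_i$. These interfaces contribute at most $r^{n-1}\sum_is_iw_i=nr^{n-1}(1-t)$.

This proves \eqref{split}. Applying the Wulff inequality for $\F_{M_i}$ to $E_i$, we get
\begin{equation}\label{split2}
\F(E)-\F(E\cap L_h)\ge n\sum_{i=1}^N|M_i|^{\frac1n}|E_i|^{\frac{n-1}n}-nr^{n-1}(1-t).
\end{equation}

\emph{Step 2: choice of $w$.} For small $\ez>0$ let $\Sigma=\{w:\ W(w)=1-t,\ w_i\ge\ez\text{ for all }i\}$, a non-empty compact convex set. For $1\le i\le N$ the functions
$$p_i(w)=\frac{|M_i|}{\sum_{j\ge1}|M_j|},\qquad q_i(w)=\frac{|E_i|}m,\qquad g_i=q_i-p_i$$
are continuous on $\Sigma$, and $\sum_ig_i=0$. Consider the map sending $w$ to the point of $\Sigma$ nearest to $w+(s_ig_i(w))_i$. By Brouwer's theorem it has a fixed point $w$, and then
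$$\sum_is_ig_i(w)(w_i'-w_i)\le0\qquad\text{for all }w'\in\Sigma.$$
If $w_i>\ez$, we may take $w'-w$ to be a small positive multiple of $e_j/s_j-e_i/s_i$, which shows that $g_i=\max_jg_j\ge0$. If $w_i=\ez$, then $M_i$ lies in a slab of width $\ez$, so $p_i\le C(K,t)\ez$ by \eqref{volM}. In both cases $\min\{p_i,q_i\}\ge p_i-C(K,t)\ez$. Therefore
$$\sum_{i=1}^N|M_i|^{\frac1n}|E_i|^{\frac{n-1}n}\ge(1-t^n)^{\frac1n}m^{\frac{n-1}n}\sum_{i=1}^N\min\{p_i,q_i\}\ge\frac mR\bigl(1-NC(K,t)\ez\bigr).$$
We insert this in \eqref{split2} and let $\ez\to0$. The lemma follows, because $m/R-r^{n-1}(1-t)=R^{n-1}-r^{n-1}$.
\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{One cut}
We select the cutting polytope by a variant of the variational problem that Minkowski used to construct a polytope with given facet areas.

\begin{lem}\label{onecut}
Let $E$ be a set of finite perimeter with $\frac12<|E|\le1$, and let $0<\kappa\le1$. The problem
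\begin{equation}\label{problem}
\min\Bigl\{W(h)-(1+\kappa)|E\cap L_h|^{1/n}:\ h\in\R^N,\ |E\cap L_h|\ge\tfrac12\Bigr\}
\end{equation}
has a solution $h$, and $G=E\cap L_h$ satisfies
$$D(E)-D(G)\ge\gamma_n\,\kappa\,|G|^8\,|E\setminus G|.$$
\end{lem}

\begin{proof}
The function $h\mapsto|E\cap L_h|$ is continuous, and admissible vectors exist. Every admissible $L_h$ contains a point $x$ of a fixed ball $B$ with $|E\setminus B|<\frac12$, and then $0\le s_i(h_i-x\cdot\nu_i)\le nW(h)$ for all $i$. So minimizing sequences are bounded, and a solution $h$ exists.

Set $V=|G|$ and $m=|E\setminus G|$, and let $A_i$ be the left-hand side of \eqref{contact}. Suppose that $A_i>0$, so that $L_h$ has a facet with normal $\nu_i$. If $Q$ is a compact subset of the relative interior of this facet, then $Q+(0,t)\nu_i\subset L_{h+te_i}\setminus L_h$ for small $t>0$. By the trace theorem for $BV$ functions,
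$$\liminf_{t\downarrow0}\frac{|E\cap L_{h+te_i}|-V}{t}\ge A_i.$$
Since $h+te_i$ is admissible, minimality gives $A_i\le s_iV^{\frac{n-1}n}/(1+\kappa)$. Thus \eqref{contact} holds with
$$r^n=(1-a)V,\qquad a=1-(1+\kappa)^{-\frac n{n-1}}\in\bigl(0,\tfrac34\bigr].$$
Lemma \ref{shell} now yields
$$D(E)-D(G)\ge(n-1)\int_V^{V+m}\bigl[(u-aV)^{-1/n}-u^{-1/n}\bigr]\,du.$$
The integrand decreases in $u$, and $V+m\le1$. Hence $D(E)-D(G)\ge m\,\varphi(V)$, where
$$\varphi(v)=(n-1)\bigl[(1-av)^{-1/n}-1\bigr].$$
By concavity in $\kappa$ we have $\varphi(1)=(n-1)[(1+\kappa)^{1/(n-1)}-1]\ge\gamma_n\kappa$. Since $\varphi$ is convex and $\varphi(0)=0$,
$$\frac{v\varphi'(v)}{\varphi(v)}\le\frac{\varphi'(1)}{\varphi'(0)}=(1-a)^{-1-1/n}\le8\qquad\text{for }0<v\le1.$$
Therefore $\varphi(V)\ge V^8\varphi(1)\ge\gamma_n\kappa V^8$.
\end{proof}

\subsection{Iterating the cuts}

\begin{prop}\label{iteration}
Let $E$ be a set of finite perimeter with $|E|=1$, and let $\delta=D(E)$. Let $2^{10}\delta<\tau<1$ and $0<q<1$. Then there exist $h\in\R^N$ and a set of finite perimeter $G\subset L_h$, of volume $V\le1$, such that:
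\begin{enumerate}
\item[(i)] $D(G)\le\delta$ and $V\ge1-2^9\delta/\tau>\frac12$;
\item[(ii)] $W(h)-(1+\tau)V^{1/n}\le W(h')-(1+\tau)|G\cap L_{h'}|^{1/n}$ whenever $|G\cap L_{h'}|\ge\frac12$;
\item[(iii)] $\displaystyle\log\bigl(1+d_K(E)\bigr)\le\frac{\delta}{q\gamma_nV^9}+n\bigl(W(h)-V^{1/n}\bigr)$.
\end{enumerate}
\end{prop}

\begin{proof}
Choose $1=\kappa_1>\dots>\kappa_J=\tau$ with $\kappa_{j+1}\ge q\kappa_j$, and set $G_0=E$. Given $G_{j-1}$, let $h^j$ solve \eqref{problem} for $G_{j-1}$ and $\kappa_j$, and put
$$G_j=G_{j-1}\cap L_{h^j},\qquad V_j=|G_j|,\qquad m_j=|G_{j-1}\setminus G_j|.$$
Summing the inequalities of Lemma \ref{onecut} gives
\begin{equation}\label{tele}
\gamma_nV_j^8\sum_{l\le j}\kappa_lm_l\le\delta-D(G_j)\le\delta.
\end{equation}
Since $\gamma_n>\frac12$, $V_j\ge\frac12$ and $\kappa_l\ge\tau$, it follows that $1-V_j\le2^9\delta/\tau<\frac12$. So the construction continues up to $j=J$.

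We take $h=h^J$ and $G=G_J$. Then (i) holds. Property (ii) follows from the minimality of $h^J$, because $G\subset G_{J-1}$.

To prove (iii), let $\Theta_j=n(W(h^j)-V_j^{1/n})$, which is non-negative by \eqref{mink}. Since $|G_{j-1}\cap L_{h^{j+1}}|\ge V_{j+1}$, we can test the minimality of $h^j$ with $h^{j+1}$. This gives
$$\Theta_j\le\Theta_{j+1}+n\kappa_j\bigl(V_j^{1/n}-V_{j+1}^{1/n}\bigr)\le\Theta_{j+1}+\frac{\kappa_{j+1}m_{j+1}}{qV}.$$
Summing over $j$, and using $\kappa_1=1$ and \eqref{tele}, we obtain
\begin{equation}\label{tele2}
m_1+\Theta_1\le\Theta_J+\frac1{qV}\sum_{j\le J}\kappa_jm_j\le\Theta_J+\frac\delta{q\gamma_nV^9}.
\end{equation}
Now consider the first polytope $L=L_{h^1}\in\Pol(K)$. We have $|E\setminus L|=m_1$. By \eqref{mink} and $V_1\le 1$,
$$|L\setminus E|=|L|-V_1\le\bigl(V_1^{1/n}+\Theta_1/n\bigr)^n-V_1\le(1+\Theta_1/n)^n-1\le e^{\Theta_1}-1.$$
Hence $1+|E\Delta L|\le m_1+e^{\Theta_1}\le e^{m_1+\Theta_1}$, and (iii) follows from \eqref{tele2}.
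\end{proof}

\subsection{Conclusion}
Let $|E|=1$, $\delta=D(E)$ and $\tau=2^{11}\delta$. If $\delta=0$, then $E$ is a translate of $K$ by \eqref{fmp}. Also $d_K(E)\le1$, since $\Pol(K)$ contains arbitrarily small sets, so the theorem is trivial if $n^2\tau>\frac18$. We therefore assume $0<n^2\tau\le\frac18$ and apply Proposition \ref{iteration} with $q=\frac12$. It remains to bound the last term in (iii).

Write $W=W(h)$, and set
$$\theta=\frac{V^{\frac{n-1}n}}{1+\tau},\qquad\Gamma_i=\partial^*G\cap\{x\cdot\nu_i=h_i\}.$$
Since $G\subset L_h$, we have $\nu_G=\nu_i$ on $\Gamma_i$, and the trace theorem gives
$$|G\cap L_{h-te_i}|=V-t\,\Hn(\Gamma_i)+o(t)\qquad\text{as }t\downarrow0.$$
Because $V>\frac12$, we can use $h'=h-te_i$ in (ii), and we find $\Hn(\Gamma_i)\ge\theta s_i$. The sets $\Gamma_i$ are disjoint, so
$$\mu=\Hn\llcorner\partial^*G-\sum_i\frac{\theta s_i}{\Hn(\Gamma_i)}\,\Hn\llcorner\Gamma_i$$
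is a non-negative measure concentrated on $L_h$. By the divergence theorem and (i),
$$\int\nu_G\,d\mu=0,\qquad\int x\cdot\nu_G\,d\mu=nV-n\theta W,\qquad\int f(\nu_G)\,d\mu=\F(G)-n\theta\le\delta+n\tau.$$
By Lemma \ref{radius}, $L_h\subset x_0+nWK$ for some $x_0$. As $-K\subset nK$, we have $-(x-x_0)\cdot\nu\le n^2Wf(\nu)$ for all $x\in L_h$ and all $\nu$. Integrating against $\mu$ gives
$$\theta W-V\le nW(\delta+n\tau).$$
Now $\theta\ge V^{\frac{n-1}n}-\tau$, $V^{\frac{n-1}n}\ge\frac12$ and $\tau+n\delta\le n^2\tau$. Hence $(1-4n^2\tau)W\le V^{1/n}$, and so
$$n\bigl(W-V^{1/n}\bigr)\le8n^3\tau.$$
The first term on the right of (iii) is at most $2^{11}\delta=\tau$. Since $d_K(E)\le1$, we conclude that
$$d_K(E)\le2\log\bigl(1+d_K(E)\bigr)\le18n^3\tau\le2^{16}n^3\delta.$$
This proves Theorem \ref{main}. \qed

\section{Proof of Theorems \ref{sharp} and \ref{example}}

\begin{proof}[Proof of Theorem \ref{sharp}]
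\emph{Step 1: the inequality.} After enlarging $C(n)$, we may assume that $\delta>0$ is smaller than a dimensional constant. Apply Proposition \ref{iteration} with
$$\tau=\delta^{1-\frac1{4n}},\qquad q=1-\delta^{\frac1{4n}}.$$
Then $V\ge1-2^9\delta^{1/(4n)}$. The set $\tilde G=V^{-1/n}G$ has volume one and $D(\tilde G)\le2\delta$. By \eqref{fmp}, after a translation, $|\tilde G\Delta K|\le C\sqrt\delta$. So Lemma \ref{truncation} applies with $\eta=C\delta^{1/(2n)}$. It provides a set $G'\supset(1-\eta)K$ such that
$$n+2\delta\ge\F(\tilde G)\ge\F(G')+\eta^{-1}|\tilde G\Delta G'|\ge n+(\eta^{-1}-n)|\tilde G\Delta G'|,$$
where the last step uses \eqref{wulff}. Thus $|(1-\eta)K\setminus\tilde G|\le4\eta\delta$.

Let $\rho=(1-\eta)V^{1/n}$. Scaling back, $|G\cap\rho K|\ge\rho^n-4\eta\delta\ge\frac12$, and so $|G\cap\rho K|^{1/n}\ge\rho-C\eta\delta$. Testing (ii) with $h'=\rho\ff$, we get
$$W(h)-V^{1/n}\le\tau(V^{1/n}-\rho)+C\eta\delta\le\tau\eta+C\eta\delta\le C\delta^{1+\frac1{4n}}.$$
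Now (iii) gives $d_K(E)\le(\gamma_n^{-1}+C\delta^{1/(4n)})\,\delta$, which implies \eqref{eq:sharp}.

\emph{Step 2: optimality.} We raise one half of one facet. In this step the error terms may depend on $K$. Fix a point $z$ in the relative interior of $F_1$, and set
$$\alpha=2^{-\frac1{n-1}},\qquad K'=z+\alpha(K-z),\qquad F'=z+\alpha(F_1-z),\qquad E^t=K\cup(K'+t\nu_1).$$
Then $\Hn(F')=s_1/2$, and $K'$ is at positive distance from the hyperplanes of $F_2,\dots,F_N$. Hence $m:=|E^t|-1=ts_1/2+o(t)$ as $t\downarrow0$. The set $K\cap(K'+t\nu_1)$ has volume $\alpha^n-m$. By the submodularity of $\F$ and \eqref{wulff},
$$\F(E^t)\le n+n\alpha^{n-1}-n(\alpha^n-m)^{\frac{n-1}n}=n+(n-1)\alpha^{-1}m+o(m).$$
Therefore
\begin{equation}\label{upper}
D(E^t)\le(n-1)(\alpha^{-1}-1)\,m+o(m)=\gamma_nm+o(m).
\end{equation}

Clearly $d_K(E^t)\le m$. Choose $L^t\in\Pol(K)$ with $|E^t\Delta L^t|\le d_K(E^t)+t^2$. The convex bodies $L^t$ converge to $K$ in $L^1$, hence in the Hausdorff distance. So $L^t=L_h$ with $h\to\ff$. Put $b=h_1-f_1$.

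Fix $\beta\in(\alpha,1)$, and let $F''=z+\beta(F_1-z)$. Choose $u_0>0$ such that the cylinder $F''+[-u_0,u_0]\nu_1$ does not meet the hyperplanes of $F_2,\dots,F_N$. For $x\in F''$, consider the segment $\{x+u\nu_1:|u|\le u_0\}$. For small $t$, its intersection with $L^t$ is given by $u\le b$. Outside a set of points $x$ of measure $o(1)$, its intersection with $E^t$ is given by $u\le t$ if $x\in F'$, and by $u\le0$ if $x\notin F'$. Thus
\begin{align*}
|E^t\Delta L^t|&\ge\bigl(\tfrac12-o(1)\bigr)s_1|t-b|+\bigl(\beta^{n-1}-\tfrac12-o(1)\bigr)s_1|b|\\
&\ge\bigl(\beta^{n-1}-\tfrac12-o(1)\bigr)s_1t.
\end{align*}
Letting $t\downarrow0$ and then $\beta\uparrow1$, we find $d_K(E^t)=m+o(m)$. We rescale $E^t$ to unit volume, which multiplies $D$ and $d_K$ by factors tending to one. By \eqref{upper} and \eqref{eq:sharp}, their ratio tends to $\gamma_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
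Write $K=K_\lambda$. A slight stretching of $K$ in the $x$-direction turns its small facet into a long thin strip, and it costs almost nothing to cut a notch across this strip. Accordingly, we set
$$g(x)=\frac{n-2}{n-1}\lambda^3+\min\{\lambda^4,(\lambda^2-|x|)_+\},$$
$$E=\{g(x)\le z\le1,\ |x|\le z+\lambda,\ \|y\|_\infty\le z\}.$$
The polyhedron $E$ is the closure of its interior. It contains the points $(\pm\lambda^2,0,g(\lambda^2))$ but not their midpoint, so it is not equivalent to a convex set.

In this proof all dilations are centered at the barycenter $P_0$ of $K$. For small $\lambda$ we have $K\subset E\subset(1+C\lambda)K$. The notion of $\ez$-minimizer is invariant under dilations, so it is enough to prove that
\begin{equation}\label{goal}
\F(E)\le\F(G)+C\lambda^{\frac1{2n}}|E\Delta G|\qquad\text{whenever }|G|=|E|.
\end{equation}
As in \cite[Section 3.1]{FZ}, we use a $K$-valued vector field that is constant along rays. Here its divergence has to be almost constant on all the facets, including the very small ones.

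\emph{Step 1: the field on $\partial E$.} The boundary of $E$ consists of the top facet in $\{z=1\}$, five bottom facets in $\{z=g(x)\}$, and the lateral facets in $\{x=\pm(z+\lambda)\}$ and $\{y_l=\pm z\}$. All their normals are facet normals of $K$.

Let $\xi$ be the odd continuous function that equals $-\lambda^3$ on $[\lambda^2-\lambda^4,\lambda^2]$, equals $\lambda^3$ on $[\lambda,\infty)$, and is affine on $[0,\lambda^2-\lambda^4]$ and on $[\lambda^2,\lambda]$. Then $|\xi|\le\lambda^3$ and $|\xi'|\le C\lambda$. On the two sloping bottom facets we have $g'=\pm1$ and $\xi=\lambda^3g'$. On each facet we define
\begin{equation}\label{field}
X=\Bigl(\xi(x)+\frac{\zeta x}{z+\lambda},\ \frac{(\lambda^3+\zeta)\,y}{z},\ \lambda^3+\zeta\Bigr),
\end{equation}
where $\zeta=\zeta(x,z)$ is a Lipschitz function, depending on the facet, such that
\begin{equation}\label{zeta}
0\le\zeta\le1-\lambda^3,\qquad\zeta=0\ \text{ if }z=g(x),\qquad\zeta=1-\lambda^3\ \text{ if }z=1.
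\end{equation}
From \eqref{field} and \eqref{zeta} one reads off that $X\in K$, and that
\begin{equation}\label{normal}
X(P)\cdot\nu=f(\nu)\quad\text{for the outer normal $\nu$ of every facet of $E$ containing $P$},
\end{equation}
whichever of these facets is used to define $X(P)$.

Condition \eqref{zeta} determines $\zeta$ on the top and bottom facets. On the lateral facets, let $k=n-2$ for the facets $x=\pm(z+\lambda)$, and $k=n-3$ for the facets $y_l=\pm z$. Put
$$w(z)=z^k(z+\lambda)^{n-2-k},\qquad p(z)=n-1-\frac{k\lambda^3}z,$$
$$u(x,z)=\frac1{w(z)}\int_{g(x)}^zp(s)w(s)\,ds,\qquad\zeta=(1-\lambda^3)\frac{u(x,z)}{u(x,1)}.$$
For $z\ge\min g$ the function $p$ is non-decreasing, with values in $[0,n-1]$. Since $w$ is increasing and log-concave, $\int_{g(x)}^zw\le w(z)^2/w'(z)$. Hence $u_z=p-uw'/w\ge0$, and \eqref{zeta} holds. Moreover $u(x,1)=1+O(\lambda)$, while $|u_x|\le n-1$, and $u_x=0$ for $|x|>\lambda^2$. Therefore
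\begin{equation}\label{ode}
\zeta_z+\zeta\frac{w'}w+\frac{k\lambda^3}z=n-1+O(\lambda),\qquad\frac{x\zeta_x}{z+\lambda}=O(\lambda).
\end{equation}

On each facet $X\cdot\nu$ is constant. So the tangential divergence ${\rm div}_{\rm tan}X$ can be computed in any affine coordinates of the facet. We discard the coordinate $z$ on the bottom and top facets, and $x$ or $y_l$ on the lateral ones, and obtain
$$
{\rm div}_{\rm tan}X=\begin{cases}
\xi'+(n-2)\lambda^3/g(x)&\text{on the bottom facets},\\[2pt]
\xi'+\frac{1-\lambda^3}{1+\lambda}+n-2&\text{on the top facet},\\[2pt]
\zeta_z+\zeta\frac{w'}w+\frac{k\lambda^3}z&\text{on the facets }x=\pm(z+\lambda),\\[2pt]
\xi'+\frac{x\zeta_x}{z+\lambda}+\zeta_z+\zeta\frac{w'}w+\frac{k\lambda^3}z&\text{on the facets }y_l=\pm z.
\end{cases}
$$
By \eqref{ode} and the definition of $g$, this equals $n-1+O(\lambda)$ in every case.

\emph{Step 2: extension to $\R^n$.} The hyperplane of each facet of $E$ is within $C\lambda$ of the hyperplane of the facet of $K$ with the same outer normal. So $P_0$ lies strictly on its inner side, and $E$ is strictly star-shaped about $P_0$. For $P\in\partial E$ and $\varrho>0$ we set $X(P_0+\varrho(P-P_0))=X(P)$. In the cone over each facet,
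\begin{equation}\label{div}
{\rm div}\,X=\frac{{\rm div}_{\rm tan}X(P)}\varrho=\frac{n-1+O(\lambda)}\varrho.
\end{equation}
Suppose that two facets with normals $\nu,\nu'$ meet along an $(n-2)$-dimensional face. The normal to the cone over this face lies in the span of $\nu$ and $\nu'$. By \eqref{normal}, the normal component of $X$ does not jump across that cone. Since $X$ is bounded, \eqref{div} therefore holds in $\R^n$ in the sense of distributions.

By \eqref{normal} and the divergence theorem,
\begin{equation}\label{calib}
\F(E)=\int_E{\rm div}\,X=(n+O(\lambda))|E|.
\end{equation}
Mollifications of $X$ still take values in $K$. Hence $\F(G')\ge\int_{G'}{\rm div}\,X$ for every bounded set $G'$ of finite perimeter.

\emph{Step 3: proof of \eqref{goal}.} Let $|G|=|E|$. By \eqref{wulff} and \eqref{calib}, $\F(E)-\F(G)\le C\lambda$. This gives \eqref{goal} when $|E\Delta G|\ge\sqrt\lambda$.

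Otherwise $|G\Delta K|\le C\sqrt\lambda$, and Lemma \ref{truncation} applies with $\eta=C\lambda^{1/(2n)}$. Let $G'$ be the resulting set. On $G'\Delta E$ we have $\varrho=1+O(\eta)$, and so
\begin{align*}
\F(G')-\F(E)&\ge\int(\chi_{G'}-\chi_E)\,{\rm div}\,X\ge(n-1)(|G'|-|E|)-C\eta|G'\Delta E|\\
&\ge-(n-1+C\eta)|G\Delta G'|-C\eta|G\Delta E|.
\end{align*}
We add the inequality $\F(G)-\F(G')\ge\eta^{-1}|G\Delta G'|$. For small $\lambda$ this yields \eqref{goal}.
\end{proof}

\appendix
\section{Technical results}
The first lemma is a classical bound for the relative circumradius. It also follows from Diskant's inequality; see \cite[Section 7.2]{S}.

\begin{lem}\label{radius}
In the setting of Section 2, if $L_h$ has non-empty interior, then it is contained in a translate of $nW(h)K$.
\end{lem}

\begin{proof}
Write $L=L_h$. After a translation, $0$ is an interior point of $L$. Lowering the $h_i$ if necessary, we may assume that $h_i=f_L(\nu_i)>0$. Let $\psi(y)=\min_i(f_i-y\cdot\nu_i)/h_i$ and $T=\max\psi$. The sets $\{\psi\ge t\}$, $0<t<T$, are convex subsets of $K$. By the coarea formula and the monotonicity of $\F_L$ on convex bodies,
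$$1=|K|=\int_0^T\F_L(\{\psi\ge t\})\,dt\le T\F_L(K)=T\,nW(h).$$
If $\psi(y)=T$, then $y+TL\subset K$, and the lemma follows.
\end{proof}

The second lemma is the usual truncation argument for isoperimetric problems (compare \cite{FM,M}), with constants that do not depend on $K$.

\begin{lem}\label{truncation}
Let $K$ be a polytope with barycenter at the origin, let $0<\eta<1$, and let $G$ be a set of finite perimeter with $|G\Delta K|\le(\frac{\eta}{3n})^n|K|$. Then there is a set $G'$ such that
$$(1-\eta)K\subset G'\subset(1+\eta)K,\qquad\F(G')+\eta^{-1}|G\Delta G'|\le\F(G).$$
\end{lem}

\begin{proof}
By scaling we may assume $|K|=1$. Let $m(r)=|G\setminus rK|$, and let $\nu$ be the outer normal of $rK$. The function $m$ is locally Lipschitz, and $|m'(r)|=\int_{G\cap\partial(rK)}f(\nu)\,d\Hn$ for a.e.\ $r$. Since $f(-\nu)\le nf(\nu)$, the Wulff inequality gives, for a.e.\ $r$,
\begin{align*}
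\F(G)-\F(G\cap rK)&=\F(G\setminus rK)-\int_{G\cap\partial(rK)}\bigl(f(\nu)+f(-\nu)\bigr)\,d\Hn\\
&\ge nm^{\frac{n-1}n}-(n+1)|m'|.
\end{align*}
Suppose that the left-hand side is less than $m(r)/\eta$ for all $r\in(1,1+\eta)$. On this interval we then have $m>0$ and $m/\eta\le m^{\frac{n-1}n}/(3n)$. It follows that $|m'|\ge\frac12m^{\frac{n-1}n}$ almost everywhere there. Integrating, $m(1)^{1/n}\ge\eta/(2n)$, which contradicts the assumption. Hence, for some $r\in(1,1+\eta)$, the set $G_1=G\cap rK$ satisfies
$$\F(G_1)+\eta^{-1}|G\setminus G_1|\le\F(G).$$

Now let $m(r)=|rK\setminus G_1|$ for $r\in(1-\eta,1)$. The Wulff inequality for $-K$ gives, for a.e.\ $r$,
\begin{align*}
\F(G_1)-\F(G_1\cup rK)&=\F_{-K}(rK\setminus G_1)-\int_{\partial(rK)\setminus G_1}\bigl(f(\nu)+f(-\nu)\bigr)\,d\Hn\\
&\ge nm^{\frac{n-1}n}-(n+1)|m'|.
\end{align*}
By the same argument, the left-hand side is at least $m(r)/\eta$ for some $r\in(1-\eta,1)$. We take $G'=G_1\cup rK$.
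\end{proof}

\end{document}
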